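# A SHORT PROOF OF LYONS'S TENSOR BARYCENTER THEOREM

Claude

*Autonomous unpublished manuscript*

We give a short proof that separable metric spaces of strong negative type have embeddings whose tensor barycenter determines every finite signed measure with finite first moments on the product. The method also recovers the version for prescribed embeddings stated by Lyons in 2013. An example shows that the triangle inequality cannot be omitted.

*Keywords and phrases:* Negative type, barycenter, distance covariance, independence

The theorem in question is Lemma 3.8 of the errata Lyons (2018), the one formally stated result there. It is the reason that distance covariance characterizes independence in spaces of strong negative type. The first proof, in Lyons (2013), had a gap concerning first moments, which the errata close by an approximation argument; see also (Jakobsen, 2017, Lemma 3.22). We keep Lyons's embeddings, his bound from the triangle inequality, and his idea of slicing the measure. What is new is the choice of a single test vector for each slice, which makes approximation unnecessary. The proof occupies (ii), and the later items give a comparison and complements. We do not treat the other corrections in the errata.

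**(i)** Our metric spaces are separable, each with a base point $o$, and our Hilbert spaces are real. Let $M^1(\mathscr X)$ be the space of finite signed Borel measures $\mu$ on $\mathscr X$ with $\int d(o,x)\,d|\mu|(x)<\infty$. Let $M^{1,1}(\mathscr X\times\mathscr Y)$ be the space of finite signed Borel measures $\theta$ on the product with $\int[d(o,x)+d(o,y)]\,d|\theta|(x,y)<\infty$. For $\mu\in M^1(\mathscr X)$, put
$$D(\mu):=\iint d(x,x')\,d\mu(x)\,d\mu(x')\,.$$

An **embedding** is a map $\phi$ from $\mathscr X$ to a Hilbert space such that $\|\phi(x)-\phi(x')\|^2=d(x,x')$. By the theorem of Schoenberg (1938), an embedding exists iff $\mathscr X$ has **negative type**, that is, $\sum_{i,j}\alpha_i\alpha_j\,d(x_i,x_j)\le0$ for all finite families with $\sum_i\alpha_i=0$. The space has **strong negative type** if, in addition, $D(\mu_1-\mu_2)\ne0$ for all distinct probability measures $\mu_1,\mu_2\in M^1(\mathscr X)$.

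Given embeddings $\phi$ of $\mathscr X$ and $\psi$ of $\mathscr Y$, the **barycenters** of $\mu\in M^1(\mathscr X)$ and $\theta\in M^{1,1}(\mathscr X\times\mathscr Y)$ are
$$\beta_\phi(\mu):=\int\phi(x)\,d\mu(x)\,,\qquad \beta_{\phi\otimes\psi}(\theta):=\int\phi(x)\otimes\psi(y)\,d\theta(x,y)\,.$$
These Bochner integrals exist because the moment conditions make $\|\phi\|$ and $\|\psi\|$ square integrable. An embedding **witnesses** strong negative type if $\beta_\phi$ is injective on the probability measures in $M^1(\mathscr X)$.

**(ii)** The idea is to fix a slice of $\theta$ first, and then to test $\theta$ against the barycenter of that slice.

**THEOREM 1** (Lyons, 2018, Lemma 3.8). *Any two separable metric spaces $\mathscr X$, $\mathscr Y$ of strong negative type have embeddings $\phi$, $\psi$, witnessing strong negative type, for which $\beta_{\phi\otimes\psi}$ is injective on $M^{1,1}(\mathscr X\times\mathscr Y)$.*

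**PROOF.** Translate an embedding $\phi_0$ of $\mathscr X$ so that $\phi_0(o)=0$, and put $\phi:=(\phi_0,1)$. Choose $\psi$ likewise. If $\mu\in M^1(\mathscr X)$ and $\beta_\phi(\mu)=0$, then the last coordinate gives $\mu(\mathscr X)=0$, so $\mu$ is a multiple of a difference of probability measures in $M^1(\mathscr X)$. Expanding $\|\phi(x)-\phi(x')\|^2$ gives $D(\mu)=-2\|\beta_\phi(\mu)\|^2=0$, whence $\mu=0$. Thus $\beta_\phi$ is injective on $M^1(\mathscr X)$, as is $\beta_\psi$ on $M^1(\mathscr Y)$. By the triangle inequality,
$$\langle\phi(x),\phi(x')\rangle=1+\tfrac12\big[d(o,x)+d(o,x')-d(x,x')\big]\in\big[1,\ 1+d(o,x')\big]\,.\tag{1}$$

Suppose that $\theta\in M^{1,1}(\mathscr X\times\mathscr Y)$ has $\beta_{\phi\otimes\psi}(\theta)=0$. Fix a Borel set $B\subseteq\mathscr Y$ and put
$$\mu:=\theta(\,\cdot\times B)\in M^1(\mathscr X)\,,\qquad u:=\beta_\phi(\mu)\,.$$
Integrating (1) with respect to $d\mu(x')$ shows that $f(x):=\langle\phi(x),u\rangle$ is bounded in absolute value by the constant $\int[1+d(o,x')]\,d|\mu|(x')$. Hence the $\mathscr Y$-marginal $\nu$ of $f(x)\,d\theta(x,y)$ belongs to $M^1(\mathscr Y)$. With $v:=\beta_\psi(\nu)$, the definitions give
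$$\begin{aligned}
\|v\|^2&=\int\langle\phi(x),u\rangle\,\langle\psi(y),v\rangle\,d\theta(x,y)=\big\langle\beta_{\phi\otimes\psi}(\theta),\,u\otimes v\big\rangle=0\,,\\
\|u\|^2&=\int\langle\phi(x),u\rangle\,\mathbf 1_B(y)\,d\theta(x,y)=\nu(B)\,.
\end{aligned}\tag{2}$$
The first line and the injectivity of $\beta_\psi$ yield $\nu=0$. The second line and the injectivity of $\beta_\phi$ then yield $\mu=0$. Thus $\theta$ vanishes on all Borel rectangles, and so $\theta=0$. $\square$

**(iii)** The shortest earlier proof of Theorem 1 known to us is that of Lyons (2018). It considers, for every vector $k$, the $\mathscr Y$-marginal $\nu_k$ of $\langle\phi(x),k\rangle\,d\theta(x,y)$, and proves that all these measures vanish. A priori, $\nu_k$ need not have a finite first moment, so the injectivity of $\beta_\psi$ does not apply to it directly. After constructing contraction operators on the tensor product, that proof therefore handles four classes of vectors $k$ in turn: those orthogonal to the image of $\phi$, those in the image, their linear combinations, and limits of the latter. The passage to limits requires a separate estimate in total variation.

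The proof in (ii) has no such cases, no limit, and no continuity estimate. For a given $B$, the only vector needed is $k=u$. Because $u$ is the barycenter of a measure with finite first moment, the moment problem does not arise for it. Integrating a measure against its own potential, as in the second line of (2), is of course the familiar energy argument of potential theory.

Related results avoid the moment problem through other hypotheses. Gretton (2015) adapts Lyons's slicing argument to bounded kernels, which are also the setting of Szabó and Sriperumbudur (2018). In (Guella, 2022, Corollary 3.11), the product of the two distances is assumed integrable. In (Diz-Castro, Febrero-Bande and González-Manteiga, 2026, Proposition 2), the barycenter maps are assumed injective on all laws that have a barycenter, not just on those with finite first moment. Theorem 1 assumes none of these conditions.

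**(iv)** For completeness, we deduce the characterization of independence by Lyons's computation. For a probability measure $\mu\in M^1(\mathscr X)$, let $a_\mu(x):=\int d(x,x')\,d\mu(x')$ and
$$d_\mu(x,x'):=d(x,x')-a_\mu(x)-a_\mu(x')+D(\mu)\,.$$
The **distance covariance** of a probability measure $\theta\in M^{1,1}(\mathscr X\times\mathscr Y)$ with marginals $\mu,\nu$ is
$$\operatorname{dcov}(\theta):=\iint d_\mu(x,x')\,d_\nu(y,y')\,d\theta(x,y)\,d\theta(x',y')\,.$$

**COROLLARY 2** (Lyons, 2013, Theorem 3.11). *Let $\mathscr X$, $\mathscr Y$ be separable metric spaces of strong negative type, and let $\theta$ be a probability measure on $\mathscr X\times\mathscr Y$ whose marginals $\mu,\nu$ have finite first moments. Then $\operatorname{dcov}(\theta)=0$ iff $\theta=\mu\times\nu$.*

**PROOF.** For any embeddings, put $\widehat\phi:=\phi-\beta_\phi(\mu)$ and $\widehat\psi:=\psi-\beta_\psi(\nu)$. With $\sigma^2:=\int\|\widehat\phi\|^2\,d\mu$, we have $a_\mu=\|\widehat\phi\|^2+\sigma^2$ and $D(\mu)=2\sigma^2$. Hence $d_\mu(x,x')=-2\langle\widehat\phi(x),\widehat\phi(x')\rangle$, and similarly for $d_\nu$. Since $\|\widehat\phi(x)\|\,\|\widehat\psi(y)\|$ is $\theta$-integrable,
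$$\operatorname{dcov}(\theta)=4\,\Big\|\int\widehat\phi(x)\otimes\widehat\psi(y)\,d\theta(x,y)\Big\|^2=4\,\big\|\beta_{\phi\otimes\psi}(\theta-\mu\times\nu)\big\|^2\,.\tag{3}$$
Now take the embeddings of Theorem 1. $\square$

**(v)** In Lyons (2013), Lemma 3.8 was stated for all embeddings with injective barycenter maps, whereas the errata establish it for specially chosen ones. The original statement is true as well, and it too needs no approximation.

**PROPOSITION 3.** *Let $\phi$, $\psi$ be any embeddings of separable metric spaces $\mathscr X$, $\mathscr Y$. If $\beta_\phi$ is injective on $M^1(\mathscr X)$ and $\beta_\psi$ is injective on $M^1(\mathscr Y)$, then $\beta_{\phi\otimes\psi}$ is injective on $M^{1,1}(\mathscr X\times\mathscr Y)$.*

**PROOF.** Suppose that $\beta_{\phi\otimes\psi}(\theta)=0$, and let $B,\mu,u$ be as in the proof of Theorem 1. Consider any vector $k$ for which $f(x):=\langle\phi(x),k\rangle$ is bounded, and define $\nu\in M^1(\mathscr Y)$ and $v$ from this $f$ as before. As in (2), we have $\|v\|^2=\langle\beta_{\phi\otimes\psi}(\theta),k\otimes v\rangle=0$. Hence $\nu=0$ and $\langle u,k\rangle=\nu(B)=0$.

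This applies to $k=\phi(z)-\phi(o)$ for each $z\in\mathscr X$, because then
$$2\langle\phi(x),k\rangle=d(x,o)-d(x,z)+\|\phi(z)\|^2-\|\phi(o)\|^2$$
is bounded in $x$ by the triangle inequality. Therefore $z\mapsto\langle\phi(z),u\rangle$ is constant. In particular it is bounded, so we may also take $k=u$. This gives $u=0$, whence $\mu=0$. Since $B$ was arbitrary, $\theta=0$. $\square$

**(vi)** The triangle inequality enters the proof of Theorem 1 only through (1). We now show that no proof can do without it. The definitions in (i) and (iv) make sense for **semimetrics** of negative type, that is, squared Hilbert-space distances that need not obey the triangle inequality; see (Sejdinovic et al., 2013, Definition 28). Identity (3) remains valid for them, with the same proof.

**PROPOSITION 4.** *There are countable semimetric spaces $\mathscr X$, $\mathscr Y$ of strong negative type and dependent random variables $X\in\mathscr X$, $Y\in\mathscr Y$ with finite first moments whose joint law has distance covariance $0$.*

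**PROOF.** Both spaces have underlying set $\{o\}\cup\{0,1,2,\ldots\}$. Define maps $\phi$ into $L^2[0,1]$ and $\psi$ into $L^2[2,3]$ by $\phi(o):=0$, $\psi(o):=0$, and
$$\phi(n)(s):=2^n\cos ns\,,\qquad\psi(n)(t):=2^n\cos nt\qquad(n\ge0)\,.$$
Give $\mathscr X$ and $\mathscr Y$ the corresponding squared distances. In either space, $4^{-n}d(o,n)$ is positive and tends to $1/2$. Thus a finite signed measure $\mu$ has finite first moment iff $\sum_n4^n|\mu\{n\}|<\infty$.

Suppose that such a $\mu$ has total mass $0$ and $D(\mu)=0$, so that its barycenter is $0$. Then $\sum_n\mu\{n\}2^n\cos ns$ is analytic in the strip $|\operatorname{Im}s|<\log2$ and vanishes on an interval, hence everywhere. Its Fourier coefficients vanish, so $\mu\{n\}=0$ for all $n\ge0$, and then $\mu\{o\}=0$. Thus both spaces have strong negative type; in particular, distinct points are at positive distance.

Let $g$ be the $2\pi$-periodic function that equals $\max\{1-|r|,0\}$ for $r\in[-\pi,\pi]$. Then $g(r)=\sum_{n\ge0}c_n\cos nr$ with the nonnegative, summable coefficients $c_0=1/(2\pi)$ and $c_n=2(1-\cos n)/(\pi n^2)$ for $n\ge1$. If $s\in[0,1]$ and $t\in[2,3]$, then $t\pm s\in[1,4]$, where $g$ vanishes. Therefore
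$$\sum_{n\ge0}c_n\cos ns\,\cos nt=\tfrac12\big[g(t+s)+g(t-s)\big]=0\,.$$
Let $N,N'$ be independent, each taking the value $n\ge0$ with probability proportional to $4^{-n}c_n$. Then $\mathbf E[4^N]<\infty$, and the last display says that $\mathbf E[\phi(N)\otimes\psi(N)]=0$.

By an independent choice, let $(X,Y)$ equal $(N,N)$, $(N,N')$, or $(o,o)$ with probabilities $1/4$, $1/4$, and $1/2$, respectively. Then $X$ and $Y$ have finite first moments, and
$$\mathbf E[\phi(X)\otimes\psi(Y)]=\tfrac14\,\mathbf E[\phi(N)]\otimes\mathbf E[\psi(N)]=\mathbf E[\phi(X)]\otimes\mathbf E[\psi(Y)]\,.$$
By (3), the distance covariance is $0$. However, $\{X=o\}$ and $\{Y=o\}$ are the same event, of probability $1/2$, so $X$ and $Y$ are dependent. $\square$

Thus Theorem 1 and Corollary 2 both fail for semimetrics. In particular, the extension to semimetrics noted in (Diz-Castro, Febrero-Bande and González-Manteiga, 2026, Remark 1) must be read with the stronger injectivity hypothesis of that paper, since strong negative type alone does not suffice.
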